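\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm, algpseudocode}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Counting Reach One Vertex at a Time:\\ A Short Proof for the $k$-Step-Central Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $k$-step-central shortest path problem asks for a shortest path that has as many other vertices as possible within $k$ hops. Phosavanh and Matsypura proved that on an undirected, unweighted graph with $n$ vertices and diameter $m$ it can be solved in $O(mn^{2k+4})$ time. Their proof uses a pruned search, justified by an exchange lemma. We give a shorter proof that needs neither. A telescoping sum expresses the objective through local gains that do not depend on the endpoints of the path, and the problem becomes that of finding a heaviest path in an acyclic digraph. The proof treats every $k \geq 1$ at once and gives the better bound $O(n^{2k+2})$. It also shows that, for fixed $k$, the problem remains polynomial on undirected graphs whose edge weights are positive and within a fixed ratio of each other.
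\end{abstract}

\section{Introduction}

\subsection{Motivation}

A transit line should be direct, and it should pass within walking distance of many places. \citet{PM2026} capture both requirements by asking for a shortest path, with freely chosen endpoints, that maximises the number of vertices off the path but within $k$ hops of it. A graph can have exponentially many shortest paths. Nevertheless, their main result (Theorem~1 of their paper) is that on an undirected, unweighted graph with $n$ vertices and diameter $m$, an optimal path can be found in $O(mn^{2k+4})$ time.

The difficulty is double counting: a vertex that is close to several vertices of the path must be counted only once. If the objective were a sum of arc weights, a textbook algorithm would maximise it. In this paper, we show that it is such a sum in a suitable auxiliary digraph, and we deduce the theorem directly.

\subsection{Related literature and problem complexity}

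\citet{Matsypura2023} solved the case $k=1$ in polynomial time by a method based on breadth-first search. \citet{PM2025} revisited this case, handling all destinations of a source together, and report a running time of $O(|E|n^2\Delta)$, where $E$ is the edge set and $\Delta$ is the maximum degree.

For general $k$, the only proof we know of is that of \citet{PM2026}. It starts from the observation that vertices more than $2k$ apart have disjoint $k$-step neighbourhoods. Its main step is an exchange lemma (their Lemma~4): of two shortest paths from one source that share their last $2k$ vertices, the more central one stays ahead under any common extension that keeps both shortest. The authors prove this for $k=2$ by cutting a path into three pieces and comparing two inclusion--exclusion formulas, with corrections for path vertices near the cuts. They state the general case as a direct extension. For each pair of endpoints, their algorithm then grows lists of paths layer by layer, stores the neighbourhood of each path, and prunes the lists once the paths are long enough.

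Dynamic programming over short subpaths had been used earlier for a related problem, that of finding a shortest path of minimum eccentricity. \citet{DL2017} showed this problem to be NP-hard and solved it in $O(n^{2k^\star+2}|E|)$ time, where $k^\star$ is the optimal eccentricity. \citet{DL2016} gave a recurrence over overlapping subpaths for graphs of bounded projection gap. It tracks, for each source and subpath, the vertices whose distance to the path can no longer decrease. More recently, \citet{Chakraborty2026} treated $K_{2,3}$-minor-free graphs by means of bottleneck paths in an acyclic digraph. These works minimise a largest distance and do not count covered vertices. \citet{Babu2026} give a current account of that problem.

\subsection{Our contributions and structure of the paper}

Our contribution is a simpler proof of the theorem of \citet{PM2026}. We keep two of their ideas: distant neighbourhoods are disjoint, and the last $2k$ vertices are what must be remembered. Using sliding windows as the nodes of a digraph is also not new; it is the standard device behind the Viterbi algorithm \citep{Forney1973}.

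What changes is that we never compare two paths. We compute the effect of appending one vertex to one path, and this gives an explicit arc weight. The exchange lemma and its inclusion--exclusion calculation are then unnecessary, as are the pruning procedure, the stored neighbourhoods of paths and the separate treatment of short paths. Since one table of weights serves all endpoints, the running time drops to $O(n^{2k+2})$.

Section~\ref{sec:definition} fixes the notation. Sections~\ref{sec:identity} and~\ref{sec:algorithm} contain the entire proof. Sections~\ref{sec:weighted} and~\ref{sec:closeness} record consequences for weighted graphs and for closeness centrality, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition and notation}\label{sec:definition}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices, and $k \geq 1$ is an integer. Edges are unweighted except in Section~\ref{sec:weighted}. Components can be handled separately, so we take $G$ to be connected, with $n \geq 2$. We write $d(u,v)$ for the hop distance and
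\[
B(v) := \{u \in V \colon d(u,v) \leq k\}
\]
for the ball of radius $k$ about $v$. We may assume $k \leq n$, since a larger radius gives the same balls.

The \emph{$k$-step reach centrality} of a path $P = \langle p_0, \dots, p_\ell\rangle$, $\ell \geq 0$, counts the vertices outside $P$ that lie within $k$ hops of $P$:
\begin{equation}\label{eq:centrality}
C_k(P) := |B(p_0) \cup \dots \cup B(p_\ell)| - (\ell+1).
\end{equation}
We call $P$ a \emph{shortest path} if $d(p_0,p_\ell) = \ell$. In that case $d(p_j,p_i) = i-j$ whenever $0 \leq j \leq i \leq \ell$. The task is to find a path attaining
\begin{equation}\label{eq:problem}
\max\{C_k(P) \colon P \text{ is a shortest path in } G\}.
\end{equation}

\section{\texorpdfstring{The $k$-step reach of a shortest path}{The k-step reach of a shortest path}}\label{sec:identity}

For any vertices $x_0, \dots, x_{2k}$, not necessarily distinct, define the \emph{gain}
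\[
g(x_0, \dots, x_{2k}) := \bigl|B(x_{2k}) \setminus \bigl(B(x_0) \cup \dots \cup B(x_{2k-1})\bigr)\bigr| - 1.
\]

\begin{lemma}\label{lem:sum}
Let $P = \langle p_0, \dots, p_\ell\rangle$ be a shortest path, and put $p_j := p_0$ for $j<0$. Then
\[
C_k(P) = C_k(\langle p_0\rangle) + \sum_{i=1}^{\ell} g(p_{i-2k}, \dots, p_i).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:centrality}, appending $p_i$ to $\langle p_0, \dots, p_{i-1}\rangle$ changes $C_k$ by
\[
\bigl|B(p_i) \setminus \bigl(B(p_0) \cup \dots \cup B(p_{i-1})\bigr)\bigr| - 1.
\]
If $0 \leq j < i-2k$, then $d(p_j,p_i) > 2k$, so $B(p_j)$ is disjoint from $B(p_i)$ and can be dropped from the union. Repeating $B(p_0)$ has no effect either. The change is therefore $g(p_{i-2k}, \dots, p_i)$. Now sum over $i$.
\end{proof}

\section{\texorpdfstring{Finding a $k$-step-central shortest path}{Finding a k-step-central shortest path}}\label{sec:algorithm}

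For a source $s \in V$, let $D_s$ be the following digraph on the set of \emph{states} $V^{2k}$. It has an arc
\[
(x_0, \dots, x_{2k-1}) \longrightarrow (x_1, \dots, x_{2k})
\qquad \text{of weight } g(x_0, \dots, x_{2k})
\]
whenever the new vertex is one step further from $s$, that is, whenever
\begin{equation}\label{eq:arc}
\{x_{2k-1}, x_{2k}\} \in E \quad \text{and} \quad d(s,x_{2k}) = d(s,x_{2k-1}) + 1.
\end{equation}
The distance from $s$ to the last entry of the state increases along every arc, so $D_s$ is acyclic.

In an acyclic digraph with weights of any sign, a heaviest path from a given node can be found in time linear in the number of nodes and arcs \citep[Section~24.2]{CLRS2009}. Indeed, the largest weight $h(X)$ of a path starting at $X$, possibly with no arcs, satisfies
\begin{equation}\label{eq:recurrence}
h(X) = \max\bigl(\{0\} \cup \{\operatorname{weight}(X,Y) + h(Y) \colon X \to Y\}\bigr).
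\end{equation}
One evaluates this in reverse topological order and follows the maximising choices. Algorithm~\ref{alg:main} applies this routine to $D_s$.

\begin{algorithm}[!htb]
\caption{Finding a most central shortest path from a given source}\label{alg:main}
\begin{algorithmic}[1]
\Input Graph $G$, tables of $d$ and $g$, and a source $s \in V$.
\Output A shortest path that maximises $C_k$ among those starting at $s$.
\State build $D_s$
\State find a heaviest path in $D_s$ starting at $(s, \dots, s)$
\State \Return the sequence of last entries of its states
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:source}
Algorithm~\ref{alg:main} is correct and takes $O(n^{2k+1})$ time.
\end{lemma}

\begin{proof}
By~\eqref{eq:arc}, reading off last entries is a bijection from the paths of $D_s$ that start at $(s,\dots,s)$ to the walks $P = \langle p_0, \dots, p_\ell\rangle$ in $G$ with $d(s,p_i) = i$ for $0 \leq i \leq \ell$. These walks are exactly the shortest paths starting at $s$. With $p_j = s$ for $j<0$, the $i$th arc of the path corresponding to $P$ has weight $g(p_{i-2k}, \dots, p_i)$. By Lemma~\ref{lem:sum}, the total weight is $C_k(P) - C_k(\langle s\rangle)$, so a heaviest path maximises $C_k$. Finally, $D_s$ has $n^{2k}$ states and is built by testing $n^{2k+1}$ possible arcs.
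\end{proof}

\begin{theorem}\label{thm:main}
For every $k \geq 1$, an optimal path for Problem~\eqref{eq:problem} on an undirected, unweighted graph can be found in $O(n^{2k+2})$ time. In particular, it can be found in $O(mn^{2k+4})$ time, where $m$ is the diameter.
\end{theorem}

\begin{proof}
Breadth-first search gives all distances and balls in $O(n^3)$ time. To tabulate $g$, take each of the $n^{2k}$ tuples $(x_0, \dots, x_{2k-1})$, form the union of its balls in $O(kn) = O(n^2)$ time, and spend $O(n)$ time on each of the $n$ choices of $x_{2k}$. Then run Algorithm~\ref{alg:main} from all $n$ sources and keep the most central output. The table and the $n$ runs each cost $O(n^{2k+2})$ in total.
\end{proof}

This completes the proof of the main result.

\begin{remark}
Like \citet{PM2026}, we count a table access indexed by a tuple of vertices as one step. Charging $O(k)$ for it gives $O(kn^{2k+2})$, which is still within their bound because $k \leq n$.
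\end{remark}

\begin{remark}
To prescribe the destination $t$ as well as the source, offer the value $0$ in~\eqref{eq:recurrence} only at states whose last entry is $t$, and set $\max\emptyset = -\infty$. The running time does not change.
\end{remark}

\section{The case of graphs with comparable weights}\label{sec:weighted}

Now let each edge $e$ have a positive weight $w(e)$. A shortest path is one of least total weight between its endpoints, while reach is still measured in hops. \citet{PM2026} show that the weighted problem is NP-hard, by a reduction in which the ratio of the weights grows with the instance. When that ratio is bounded, our proof applies with a longer window.

\begin{corollary}\label{cor:weighted}
Let $G$ be undirected with all edge weights in $[a,b]$, where $a>0$, and put $r := \lfloor 2kb/a \rfloor$. Then Problem~\eqref{eq:problem} can be solved with $O(n^{r+2})$ arithmetic operations.
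\end{corollary}

\begin{proof}
Let $d_w$ be the weighted distance, which the Floyd--Warshall algorithm computes in $O(n^3)$ operations. Let $p_j$ and $p_i$, $0 \leq j<i$, be vertices of a shortest path. If their balls meet, they are joined by a walk of at most $2k$ edges, so
\[
(i-j)\,a \leq d_w(p_j,p_i) \leq 2kb.
\]
Hence $i-j \leq q := \min\{r,n\}$, and Lemma~\ref{lem:sum} holds with gains defined on $q+1$ vertices instead of $2k+1$. Take $V^q$ as the set of states, and replace~\eqref{eq:arc} by the condition that $e = \{x_{q-1},x_q\}$ is an edge with $d_w(s,x_q) = d_w(s,x_{q-1}) + w(e)$. The digraph is acyclic because the edge weights are positive, and its paths from $(s,\dots,s)$ again correspond to the shortest paths from $s$. The counts in Lemma~\ref{lem:source} and Theorem~\ref{thm:main} now give $O(n^{q+2})$.
\end{proof}

\section{Connection to closeness centrality}\label{sec:closeness}

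We return to unweighted graphs. The \emph{closed} centrality $C_k[P] := |B(p_0) \cup \dots \cup B(p_\ell)|$ also counts the vertices of $P$. The \emph{eccentricity} of $P$ is the largest distance from a vertex of $G$ to $P$, and a shortest path of minimum eccentricity is called \emph{closeness-central}. The minimum is $0$ exactly when $G$ is itself a path, which is easy to test beforehand.

\begin{corollary}\label{cor:closeness}
Let $G$ be connected, undirected and unweighted. For $k \geq 1$, a shortest path maximising $C_k[P]$ can be found in $O(n^{2k+2})$ time. If the minimum eccentricity of a shortest path is $k^\star \geq 1$, then a closeness-central shortest path can be found in $O(n^{2k^\star+2})$ time.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sum} holds for the closed centrality with $g+1$ in place of $g$, so the first claim follows as in Theorem~\ref{thm:main}. A path has eccentricity at most $k$ if and only if $C_k[P] = n$. Following \citet{PM2026}, we try $k = 1, 2, \dots$ until the optimum equals $n$. This happens first at $k = k^\star$, and the running times form a geometric series with sum $O(n^{2k^\star+2})$.
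\end{proof}

The second claim removes the factor $|E|$ from the bound of \citet{DL2017}.

\section{Conclusion}\label{sec:conclusion}

In an undirected, unweighted graph, the reach added by a vertex of a shortest path is determined by that vertex and its $2k$ predecessors. Using these increments as arc weights proves the theorem of \citet{PM2026} and improves its bound by a factor of $mn^2$. The improvement concerns the worst case. We have tabulated all tuples in order to keep the proof short, and we make no claim about running times in practice.

\begin{thebibliography}{9}

\bibitem[Babu et~al.(2026)]{Babu2026}
Babu, A., Jacob, A., Kumar, H., and Sandeep, R.~B. (2026).
Eccentricity Shortest Path: the structural parameter landscape.
arXiv:2610.20769.

\bibitem[Chakraborty et~al.(2026)]{Chakraborty2026}
Chakraborty, D., Das, S., Islam, S.~S., Mitra, R.~M., and Sen, S. (2026).
Minimum eccentricity shortest paths of $K_{2,3}$-minor-free graphs.
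arXiv:2608.13158.

\bibitem[Cormen et~al.(2009)]{CLRS2009}
Cormen, T.~H., Leiserson, C.~E., Rivest, R.~L., and Stein, C. (2009).
\emph{Introduction to Algorithms}, 3rd edition. MIT Press.

\bibitem[Dragan and Leitert(2016)]{DL2016}
Dragan, F.~F. and Leitert, A. (2016).
Minimum eccentricity shortest paths in some structured graph classes.
\emph{Journal of Graph Algorithms and Applications}, 20(2):299--322.

\bibitem[Dragan and Leitert(2017)]{DL2017}
Dragan, F.~F. and Leitert, A. (2017).
On the minimum eccentricity shortest path problem.
\emph{Theoretical Computer Science}, 694:66--78. Preliminary version in WADS 2015.

\bibitem[Forney(1973)]{Forney1973}
Forney, G.~D. (1973).
The Viterbi algorithm.
\emph{Proceedings of the IEEE}, 61(3):268--278.

\bibitem[Matsypura et~al.(2023)]{Matsypura2023}
Matsypura, D., Veremyev, A., Pasiliao, E.~L., and Prokopyev, O.~A. (2023).
Finding the most degree-central walks and paths in a graph: Exact and heuristic approaches.
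\emph{European Journal of Operational Research}, 308(3):1021--1036.

\bibitem[Phosavanh and Matsypura(2025)]{PM2025}
Phosavanh, J. and Matsypura, D. (2025).
Centrality of shortest paths: Algorithms and complexity results.
\emph{INFORMS Journal on Computing}. doi:10.1287/ijoc.2024.0945.

\bibitem[Phosavanh and Matsypura(2026)]{PM2026}
Phosavanh, J. and Matsypura, D. (2026).
Designing efficient and reachable routes: The $k$-step-central shortest path problem.
arXiv:2606.14128.

\end{thebibliography}

\end{document}
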